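# How Long Can Sparse Feedback Be Replayed? Smoothness Determines the Overfitting Horizon of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM router receives few user ratings, so it must train on the same ratings many times. The analysis of SLARouter bounds the statistical error of such training by $O(1/n)$ for $n$ ratings, in any dimension, with a shape condition on the population risk only. We determine for how many steps of gradient descent such a bound holds, up to a logarithm, when the sample losses are nonconvex. The answer depends on the higher derivatives of the loss. We prove matching upper and lower bounds on the learning curve, from finite smoothness to analyticity.

If the gradient has $r\ge2$ bounded derivatives, overfitting can occur after $(1+o(1))\,r\log n/\log(1+\eta\ell)$ steps and no earlier. Here $\eta$ is the step size and $\ell$ bounds the negative curvature of a sample loss. For losses of Gevrey order $s$, the horizon is $\tilde\Theta(n^{\min\{1,\,2/(2s-1)\}})$. Regularity beyond order $3/2$, including analyticity, therefore gains at most logarithmic factors. The key fact is that a direction in which the empirical Hessian is inaccurate is almost orthogonal to anything computed after deleting a few random samples.

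## 1 Introduction

Routers for large language models (LLMs) select a model for each request using a learned satisfaction predictor. Ratings are rare, so they are stored and reused. In SLARouter, Woisetschläger et al. [1] also substitute the predictor's output for every missing rating. Their service-level and cost guarantees both depend on the predictor's accuracy on new requests. There are two obstacles to proving that accuracy.

**The Need for a Guarantee under Data Reuse.** Lemma 1 of [1] bounds the excess risk after $k$ steps on $n$ stored samples, with batch size $B$, by $O(1/k^2+1/n+1/(kB))$. It requires the Polyak–Łojasiewicz (PL) condition only for the population risk, and it does not deteriorate with the dimension or with $k$. Its authors use it with $k=n$, and expect it to extend to other schedules and to constant learning rates. However, the proof takes a variance bound that holds at a fixed parameter and applies it at an iterate computed from the same samples.

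**The Stability Bottleneck.** The standard dimension-free way to handle this dependence is algorithmic stability. For sample Hessians bounded below by $-\ell I$, it gives an error of order $(1+\eta\ell)^k/n$. This is vacuous after $\log n/\log(1+\eta\ell)$ steps, which can be long before training converges. The bound benefits neither from a well-shaped population risk nor from additional derivatives.

**Research Question.** *For how many steps can gradient descent reuse $n$ samples, in any dimension, when only the population risk is well shaped?*

**Table 1.** Number of steps before overfitting. Only the first row is a one-sided guarantee.

| Regularity of the sample losses | Number of steps | Source |
|---|---|---|
| Lipschitz gradient | at least $(1-o(1))\log n/\log(1+\eta\ell)$ | Stability arguments [2–4] |
| Gradient in $C^r$, $r\ge2$ | $(1+o(1))\,r\log n/\log(1+\eta\ell)$ | This paper |
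| Gevrey order $s\ge3/2$ | $\tilde\Theta(n^{2/(2s-1)})$ | This paper |
| Gevrey order $1\le s\le3/2$ ($s=1$ is analytic) | $\tilde\Theta(n)$ | This paper |

**Contributions.**

- **A general law for data reuse.** We replace the factor $1/n$ of the stability bound by an explicit function $\delta$ of the derivative bounds, evaluated at $n$ up to logarithms (Theorem 1). It is about $n^{-r}$ for $C^r$ gradients and stretched-exponentially small for Gevrey losses.
- **Matching instances.** The law is attained even when the population risk is $\frac\mu2\|z\|^2$ (Theorem 2). This gives Table 1 and the exact rate exponent of optimally stopped gradient descent under finite smoothness. For small steps, the rate $1/n$ requires about $(1+\ell/\mu)/2$ derivatives.

**Related Work.** The closest upper bounds are the nonconvex stability results [2–4], which allow logarithmically many steps when $\eta$ and $\ell$ are constants. The stability bounds in [5, 6] use a PL condition on the *empirical* risk. Nguyen-Cung and Nguyen [7] use population PL but take stability as a hypothesis. Uniform convergence of gradients depends on the dimension [8] or on the structure of the model [9].

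Lower bounds for empirical minimization and gradient descent include [10–13]. We borrow the use of exponentially many spurious directions from [10, 11], and the encoding of the sample in the iterate from [12]. Our decoder is the product feature map of [14].

The upper bound uses the Hoeffding decomposition as in the theory of noise sensitivity [15], together with Minsky–Papert symmetrization [16]. Applying a crude growth bound to a very accurate approximate solution follows Grenier [17]. Stability times that depend on the Gevrey order are known in Hamiltonian dynamics [18].

## 2 Training on a Reused Feedback Buffer

### 2.1 Problem Formulation

**Risk (Objective).** The buffer $\mathcal D=(\xi_1,\dots,\xi_n)$ holds IID samples. In routing, a sample consists of a request, an explored model and a rating. The loss is $f(z;\xi)$ for $z\in\mathbb R^d$, and $F(z)=\mathbb E f(z;\xi)$ has minimum value $F_{\min}$.

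**Training.** From a fixed point $z_0=\bar z_0$, the empirical and population runs are
$$z_{k+1}=z_k-\frac\eta n\sum_{i=1}^n\nabla f(z_k;\xi_i),\qquad \bar z_{k+1}=\bar z_k-\eta\nabla F(\bar z_k).\tag{1}$$

**Overfitting Horizon.** For a class of instances, let $K^*(n)$ be the least $k$ for which some instance, in some dimension, has $F(z_k)\ge F(\bar z_k)+1/\log n$ with probability at least $1/2$.

**Challenges.** The empirical Hessian can have eigenvalues close to $-\ell$ even at the population minimizer. Gradient descent amplifies any component in such a direction exponentially. We must therefore bound these components far more precisely than the statistical error $n^{-1/2}$.

### 2.2 The Filtered Run

**Methodology.** We construct an auxiliary run in which the inaccurate part of the Hessian is removed, and show that it almost satisfies (1). It is used only in the analysis.

Let $v_i=\nabla f(\cdot;\xi_i)-\nabla F$ and $H_k=\nabla^2F(\bar z_k)$. For weights $\theta\in\mathbb R^n$ and a forcing sequence $\gamma=(\gamma_k)$ in $\mathbb R^d$, put $g_\theta=\nabla F+\frac1n\sum_i\theta_iv_i$ and
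$$b_k(\theta,\gamma)=\frac1n\sum_i\theta_iv_i(\bar z_k)+\gamma_k,\qquad A_k(\theta)=\frac1n\sum_i\theta_i\nabla v_i(\bar z_k),$$
$$R_k(u;\theta)=g_\theta(\bar z_k+u)-g_\theta(\bar z_k)-\nabla g_\theta(\bar z_k)u .$$

**Filter.** Let $\lambda=\lceil\log n\rceil$ and
$$\chi(t)=t\big(1-\exp(-n^2e^{-\lambda^2t^2})\big).$$
This entire function preserves small eigenvalues and suppresses large ones. The filtered run $U_k=U_k(\theta,\gamma)$ starts at $U_0=0$ and follows
$$U_{k+1}=(I-\eta H_k)U_k-\eta\big[b_k(\theta,\gamma)+\chi(A_k(\theta))U_k+R_k(U_k;\theta)\big].\tag{2}$$
With $\theta=\mathbf 1$, $\gamma=0$ and $\chi$ replaced by the identity, (2) is exactly the recursion for $z_k-\bar z_k$. Setting $\theta_i=0$ removes all dependence on $\xi_i$.

## 3 Performance Analysis

All proofs are in Appendix A. Norms of matrices and higher derivatives are operator norms unless marked otherwise.

### 3.1 Regularity and the Population Run

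**Assumption 1.** The constants satisfy $0<\mu,\ell\le L$, $L\ge1$ and $0<\eta\le1/(2L)$. The risk $F$ has a unique minimizer $z^*$, and $F(z_0)-F_{\min}\le L$. For all $z$ and $\xi$,
$$\tfrac12\|\nabla F(z)\|^2\ge\mu(F(z)-F_{\min}),\qquad \|\nabla f(z;\xi)-\nabla F(z)\|\le L,\qquad \nabla^2f(z;\xi)\succeq-\ell I .$$

A *profile* is a log-convex sequence $(N_p)_{p\ge0}$ with $N_0=N_1=1$, $N_2<\infty$ and $N_p\ge\sqrt{p!}$. It may be infinite from some index onward.

**Assumption 2.** For every $p\ge1$ with $N_p<\infty$, each $f(\cdot;\xi)$ is $C^{p+1}$ and $\|\nabla^{p+1}f\|\le L^p\,p!\,N_p$.

The quantity that governs overfitting is
$$\delta(x)=\min_{p\ge0}\ \frac{N_p\sqrt{p!}}{x^p}.\tag{3}$$
There are two main examples.

- **Gradient in $C^r$.** Take $N_p=\sqrt{p!}$ for $p\le r$ and $N_p=\infty$ otherwise. Then $\delta(x)=r!/x^r$ for $x\ge r$.
- **Gevrey order $s\ge1$.** This means $\|\nabla^{p+1}f\|\le L^p(p!)^s$ for all $p\ge1$. For $s\ge3/2$, the profile $N_p=(p!)^{s-1}$ gives $\log(1/\delta(x))=\Theta(x^{2/(2s-1)})$. The classes with $s<3/2$ are contained in the class of order $3/2$.

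Constants $C,c,W$ and all $o(1)$ terms depend only on $\mu,\ell,L,\eta,N_2$, and on $\ell'$ in Theorem 2. We take $n$ sufficiently large in terms of these. Nothing depends on $d$.

**Lemma 1.** Let $\Phi_{k,i}=(I-\eta H_{k-1})\cdots(I-\eta H_{i+1})$, with $\Phi_{i+1,i}=I$. For all $k$,
$$\|\bar z_k-z^*\|\le C(1-\eta\mu)^k,\qquad \sum_{i<k}\eta\|\Phi_{k,i}\|\le W.$$

**Lemma 2.** Let $A$ be real symmetric with $\|A\|\le2L$. Let $\Pi$ project onto its eigenspaces with eigenvalues of modulus greater than $1/\lambda$. Then:

(a) $\|\chi(A)\|=o(1)$.

(b) $\|(A-\chi(A))u\|\le2L\|\Pi u\|+e^{-n}\|u\|$ for every $u$.

(c) $\|\chi(A+E)-\chi(A)\|\le C\lambda^4\|E\|$ for every complex matrix $E$ with $\|E\|\le\lambda^{-3}$.

### 3.2 Safe Reuse

Let $\Pi_k$ be the projection of Lemma 2 for $A_k(\mathbf 1)$. By part (b), we need to bound $\Pi_kU_k(\mathbf 1,0)$. The next lemma shows that directions in the range of $\Pi_k$ cannot be found without nearly all of the data.

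**Lemma 3.** Let $w$ be a function of $\mathcal D$ with $\|w\|\le1$ and $\Pi_kw=w$. Let $J\subseteq[n]$ be a uniformly random set of size $t$, independent of $\mathcal D$. Let $\psi_J$ be any function of $J$ and $(\xi_i)_{i\notin J}$ with $\|\psi_J\|\le1$. Then
$$\mathbb E|\langle w,\psi_J\rangle|\le2e^{-t/(4\lambda^5)}.$$

Smoothness lets us recover the filtered run on the full buffer from runs with deleted samples.

**Lemma 4.** Let $2\le p\le n/\lambda^{16}$ with $N_p<\infty$. Let $J_0\subseteq[n]$ be a uniformly random set of size $2p\lambda^7$, independent of $\mathcal D$. There is a deterministic set $\Gamma$ of at most $n^{4p}$ forcing sequences such that the following holds with probability at least $1-2/n$.

For each $k\le n^2$ there is a vector polynomial $P_k$ of degree less than $p$ with $P_k(0)=U_k(\mathbf 1,0)$. For each $J\subseteq J_0$ there is $\gamma^J\in\Gamma$, with $\gamma^\emptyset=0$, such that $U_k^J=U_k(\mathbf 1-\mathbf 1_J,\gamma^J)$ satisfies
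$$\|U_k^J\|\le C\sqrt{\lambda/n},\qquad \|U_k^J-P_k(\mathbf 1_J)\|\le\varepsilon_p:=N_p\Big(\frac{\lambda^{13}\sqrt p}{n}\Big)^p .$$

Deleting about $p$ samples could move the run by $p/n$. The forcing term reduces this to about $\sqrt p/n$, while revealing too little about the deleted samples to defeat Lemma 3. This is the origin of $\sqrt{p!}$ in (3).

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-3/n$, for all $k\le n^2$,
$$\|z_k-\bar z_k\|\le C\sqrt{\frac{\log n}n}+(1+\eta\ell)^k\,\delta\Big(\frac n{\log^{17}n}\Big).$$
Consequently,
$$F(z_k)-F_{\min}\le C\Big[(1-\eta\mu)^{2k}+\frac{\log n}n+(1+\eta\ell)^{2k}\,\delta\Big(\frac n{\log^{17}n}\Big)^2\Big].$$

The three terms are the optimization error, the statistical error and the cost of reuse. The first inequality uses the shape of $F$ only through Lemma 1. It therefore also holds whenever the population run converges to a nondegenerate local minimum, with constants depending on that run.

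### 3.3 Optimality

**Theorem 2.** There is $L_0=L_0(\mu,\ell)$ such that the following holds for $L\ge L_0$, $\eta\le1/(2L)$ and $0<\ell'<\ell$.

(a) For every profile there is an instance satisfying Assumptions 1 and 2, with $F(z)=\frac\mu2\|z\|^2$, such that with probability at least $1-1/n$, for all $k\ge0$,
$$F(z_k)-F_{\min}\ge c\Big[(1-\eta\mu)^{2k}+\frac1n+\min\big\{1,\ (1+\eta\ell')^{2k}\,\delta(n\log n)^2\big\}\Big].$$

(b) There is an instance of Gevrey order $1$, satisfying Assumption 1, for which this bound holds with $n^{-2n}$ in place of $\delta(n\log n)$.

Part (b) shows that requiring $N_p\ge\sqrt{p!}$ loses only logarithmic factors in the horizon for the smoother Gevrey classes. Both corollaries below assume $L\ge L_0$.

**Corollary 1.** For $C^r$ gradients with $r\ge2$,
$$K^*(n)=(1+o(1))\frac{r\log n}{\log(1+\eta\ell)}.$$
For Gevrey order $s\ge1$,
$$K^*(n)=\tilde\Theta\big(n^{\min\{1,\,2/(2s-1)\}}\big).$$

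The threshold $3/2$ has a simple explanation. The best Taylor order in (3) is $p\approx n^{2/(2s-1)}$, and using order $p$ requires deleting about $p$ samples. At $s=3/2$ this exhausts the buffer.

**Corollary 2.** Consider $C^r$ gradients with $r\ge2$. Put $\bar\mu=-\log(1-\eta\mu)$, $\bar\ell=\log(1+\eta\ell)$ and
$$e_r=\min\Big\{1,\ \frac{2r\bar\mu}{\bar\mu+\bar\ell}\Big\}.$$
Stopping at $k=\lfloor r\log n/(\bar\mu+\bar\ell)\rfloor$ gives excess risk $\tilde O(n^{-e_r})$ with probability at least $1-3/n$. For every $\epsilon>0$ and all large $n$, some instance has $\inf_kF(z_k)-F_{\min}\ge n^{-e_r-\epsilon}$ with probability at least $1-1/n$.

## 4 Practical Considerations

**Imputed Ratings.** In [1], $F$ is the regularized cross-entropy averaged over $M$ models. Let $F_{\rm Bayes}$ be the cross-entropy of the true satisfaction probabilities. By Pinsker's inequality, the bias of an imputed rating on a fresh request is at most $\sqrt{M(F(z)-F_{\rm Bayes})/2}$, under any routing rule. Suppose the loss satisfies our assumptions. Then, while the statistical term dominates in Theorem 1, this bias is at most $\sqrt{M(F_{\min}-F_{\rm Bayes})/2}+\tilde O(\sqrt{M/n})$.

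**Learning Rates.** The construction in Theorem 2 also ends with constant excess risk under any fixed schedule $0<\eta_k\le1/(2L)$ with $\sum_k\eta_k=\infty$. This includes the schedule of [1]. The stated smoothness, PL and variance assumptions of [1] therefore do not imply its Lemma 1 for arbitrary $k$ and $n$.

**Dimension.** Our hard instances are general losses in dimension $e^{O(n\log n)}$. When $\log d$ is much smaller than $n$, matrix concentration keeps $A_k(\mathbf 1)$ small and their mechanism is absent. The horizon describes what can be guaranteed without reference to model size. It is not a prediction for the particular network of [1].

## 5 Conclusion

For gradient descent on a reused sample, the higher derivatives of the loss determine the dimension-free overfitting horizon through the function (3). Each additional derivative allows another $\log n/\log(1+\eta\ell)$ steps. Gevrey regularity allows polynomially many steps, and the gain saturates at order $3/2$.

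Our results concern full batches and a fixed buffer, and we have not optimized the logarithmic factors. They do not decide the mini-batch, growing-buffer case $k=n$ that SLARouter runs, and they do not cover risks with a continuum of minimizers.

## References

[1] H. Woisetschläger, A. Mammadli, R. Zhang, S. Wang. Cost-optimal LLM routing with limited user feedback under user satisfaction guarantees. arXiv:2606.19376, 2026.

[2] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[3] K. Nikolakakis, F. Haddadpour, A. Karbasi, D. Kalogerias. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. arXiv:2204.12446.

[4] D. Richards, M. Rabbat. Learning with gradient descent and weakly convex losses. AISTATS, 2021.

[5] Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. arXiv:1710.08402.

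[6] S. Vary, T. Farghly, I. Kuzborskij, P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989.

[7] T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.

[8] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Annals of Statistics, 2018.

[9] D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.

[10] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.

[11] S. Kale, A. Sekhari, K. Sridharan. SGD: The role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074.

[12] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. ALT, 2025.

[13] P. Wang, M. Díaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

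[14] E. Stoudenmire, D. Schwab. Supervised learning with tensor networks. NeurIPS, 2016.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[17] E. Grenier. On the nonlinear instability of Euler and Prandtl equations. Communications on Pure and Applied Mathematics, 2000.

[18] J.-P. Marco, D. Sauzin. Stability and instability for Gevrey quasi-convex near-integrable Hamiltonian systems. Publications Mathématiques de l'IHÉS, 2003.

[19] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[21] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

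# Appendix

## A Proofs

We use three published facts.

- **Quadratic growth [19].** The PL condition implies $F(z)-F_{\min}\ge\frac\mu2\|z-z^*\|^2$ when $z^*$ is the unique minimizer.
- **Vector Hoeffding [20].** Independent centered Euclidean vectors $X_i$ of norm at most $L$ satisfy $\Pr\{\|\frac1n\sum_iX_i\|\ge t\}\le2e^{-nt^2/(2L^2)}$.
- **Matrix Chernoff [21, Theorem 7.2.1].** Let $X_i\succeq0$ be independent with $\|X_i\|\le b\le m$. Suppose $\sum_i\mathbb EX_i$ has norm at most $m$ and trace at most $Dm$. Then $\Pr\{\|\sum_iX_i\|\ge2m\}\le2(D+1)(e/4)^{m/b}$. This form follows by raising the top eigenvalue of the mean to $m$.

### A.1 Proof of Lemma 1

The descent lemma and PL give $F(\bar z_k)-F_{\min}\le L(1-\eta\mu)^k$. By quadratic growth, $d_k=\|\bar z_k-z^*\|$ satisfies $\sum_kd_k\le C$, and $\nabla^2F(z^*)\succeq\mu I$.

The Hessian is Lipschitz because $N_2<\infty$. Hence every $z$ with $\|z-z^*\|\le d_k$ satisfies
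$$\|I-\eta\nabla^2F(z)\|\le(1-\eta\mu)(1+Cd_k).$$
Multiplying these bounds gives $d_k\le C(1-\eta\mu)^k$ and $\|\Phi_{k,i}\|\le C(1-\eta\mu)^{k-i-1}$. Summing over $i$ finishes the proof. ∎

### A.2 Proof of Lemma 2

(a) For real $t$, $|\chi(t)|\le|t|\min\{1,n^2e^{-\lambda^2t^2}\}$. On $[-2L,2L]$ this is at most $\max\{2/\sqrt\lambda,\,2L/n^2\}$.

(b) For real $t$, $|t-\chi(t)|\le|t|$. For $|t|\le1/\lambda$ it is also at most $e^{-n^2/e}\le e^{-n}$.

(c) Consider the rectangle $|\operatorname{Re}t|\le3L$, $|\operatorname{Im}t|\le h:=1/(6L\lambda^2)$. There the argument of $e^{-\lambda^2t^2}$ has modulus at most $1$, so its real part is positive and $|\chi(t)|\le2|t|\le8L$.

The rectangle contains the spectra of $A$ and $A+E$. On its boundary both resolvents have norm at most $2/h$. Cauchy's formula and the resolvent identity give the bound $C\|E\|/h^2$. ∎

### A.3 Proof of Lemma 3

Write $A=A_k(\mathbf 1)$, an average of independent centered symmetric matrices of norm at most $2L$. Let $X=ww^\top$ and $m=\lfloor n/\lambda^3\rfloor$. Then
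$$0\preceq X\preceq\Pi_k\preceq(\lambda A)^{2m}.$$

**Few samples say little about $X$.** Fix $B\subseteq[n]$ with $|B|\le m$ and expand $A^{2m}$ over tuples of indices. Given $\xi_B$, a term has mean zero if some index outside $B$ appears exactly once. Every other tuple uses at most $m$ indices outside $B$. There are at most $\binom nm(2m)^{2m}\le(4enm)^m$ such tuples. Therefore
$$\big\|\mathbb E[X\mid\xi_B]\big\|\le(16eL^2\lambda^2m/n)^m\le e^{-m}.$$
This conditional mean is positive semidefinite with trace at most $1$, so its squared Frobenius norm is also at most $e^{-m}$.

Let $X=\sum_BX_B$ be the orthogonal Hoeffding decomposition, for which $\mathbb E[X\mid\xi_B]=\sum_{B'\subseteq B}X_{B'}$. There are at most $(n+1)^{n/\lambda^5}\le e^{m/2}$ sets of size at most $n/\lambda^5$. Hence
$$\sum_{|B|\le n/\lambda^5}\mathbb E\|X_B\|_F^2\le e^{-m/2},\qquad \sum_B\mathbb E\|X_B\|_F^2\le1 .$$

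**Deletion removes the remaining components.** The set $J$ misses a given set of size greater than $n/\lambda^5$ with probability at most $e^{-t/\lambda^5}$. Thus $Y=\mathbb E[X\mid J,\xi_{J^c}]$ satisfies
$$\mathbb E\|Y\|_F^2=\sum_B\Pr\{B\cap J=\emptyset\}\,\mathbb E\|X_B\|_F^2\le e^{-m/2}+e^{-t/\lambda^5}\le2e^{-t/\lambda^5}.$$
Finally, $\mathbb E\langle w,\psi_J\rangle^2=\mathbb E[\psi_J^\top Y\psi_J]\le\mathbb E\|Y\|_F$. Applying Cauchy–Schwarz twice proves the lemma. ∎

### A.4 Proof of Lemma 4

**Choice of the forcing.** By Lemma 1 there is $k_0\le C\lambda$ such that $\|\bar z_k-\bar z_{k_0}\|\le1/n$ for all $k\ge k_0$. Form the stacked vectors $a_i=(v_i(\bar z_k))_{k\le k_0}$. They satisfy $\|a_i\|^2\le C\lambda$.

Let $V$ be the span of the top $p$ eigenvectors of $\mathbb Ea_ia_i^\top$, or the whole space if its dimension is less than $p$. This subspace is deterministic. The component $a_i^\perp$ orthogonal to $V$ has a second-moment matrix of norm at most $C\lambda/p$.

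The mean of $\sum_{i\in J_0}a_i^\perp(a_i^\perp)^\top$ therefore has norm at most $\lambda^9$ and trace at most $n$. By matrix Chernoff, this sum has norm at most $2\lambda^9$ with probability at least $1-1/n$. On that event, for all $J\subseteq J_0$ simultaneously,
$$\Big\|\sum_{i\in J}a_i^\perp\Big\|\le\sqrt{2\lambda^9|J|}\le2\lambda^8\sqrt p .$$

Project $a_i$ onto $V$ and round its coordinates in a fixed orthonormal basis to multiples of $n^{-2}$. Call the result $\hat a_i$. Let $\gamma_k^J$ be the block with index $\min\{k,k_0\}$ of $\frac1n\sum_{i\in J}\hat a_i$. Given $\mathcal D$, the sequence $\gamma^J$ is linear in $\mathbf 1_J$.

The coordinates of $\sum_{i\in J}\hat a_i$ are multiples of $n^{-2}$ of modulus at most $n$. So $\gamma^J$ belongs to a deterministic set $\Gamma$ of size at most $n^{4p}$. Including the rounding error and the error for $k>k_0$, we have for all $k$
$$\Big\|\frac1n\sum_{i\in J}v_i(\bar z_k)-\gamma_k^J\Big\|\le\frac{3\lambda^8\sqrt p}{n}\le\frac3{\sqrt n}.\tag{4}$$

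**Size of the run.** By vector Hoeffding, with probability at least $1-1/n$ we have $\|b_k(\mathbf 1,0)\|\le C\sqrt{\lambda/n}$ for all $k\le n^2$. We work on both events from now on.

Fix $J\subseteq J_0$. For $t\in[0,1]$, evaluate all quantities at $\theta(t)=\mathbf 1-t\mathbf 1_J$ and $\gamma(t)=t\gamma^J$. Solving (2) gives
$$U_k=-\sum_{i<k}\eta\Phi_{k,i}\big[b_i+\chi(A_i)U_i+R_i(U_i;\theta)\big].\tag{5}$$
Here $g_\theta$ is a convex combination of $\nabla F$ and sample gradients. Hence $\|\nabla^mg_\theta\|\le L^mm!N_m$ and $\|R_i(u;\theta)\|\le C\|u\|^2$.

By (4), $\|b_i\|\le\bar b:=C\sqrt{\lambda/n}$. Lemmas 1 and 2(a), with induction in (5), give
$$\|U_k(t)\|\le2W\bar b\qquad(k\le n^2,\ 0\le t\le1).\tag{6}$$

**Derivatives of the run.** Set
$$\kappa=N_p^{1/(p-1)},\qquad \rho=\frac1{\lambda\kappa},\qquad \tau=\frac n{\lambda^{13}\kappa\sqrt p},\qquad \zeta=\frac{\tau|J|}n .$$
Log-convexity gives $N_m\le\kappa^{m-1}$ for $1\le m\le p$. The bound $N_p\ge\sqrt{p!}$ gives $\kappa\ge\sqrt{p/e}$. Using (6) and $p\le n/\lambda^{16}$,
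$$\zeta\le\frac{2\sqrt p}{\lambda^6\kappa}\le\frac4{\lambda^6},\qquad \zeta\|U_k(t)\|=o(\rho/\lambda^5).\tag{7}$$

Fix $t_0\in[0,1]$. For a $C^p$ function $X(t)$, define
$$[X]=\sum_{m=1}^p\frac{\tau^m}{m!}\|X^{(m)}(t_0)\|.$$
Multiplying and composing Taylor polynomials shows that
$$[XY]\le\|X(t_0)\|[Y]+[X]\big(\|Y(t_0)\|+[Y]\big),\qquad [g\circ X]\le\sum_{m=1}^p\frac{\|\nabla^mg(X(t_0))\|}{m!}[X]^m .$$

We claim that $[U_k]\le\rho$. This holds for $k=0$. Suppose it holds for all $i<k$, and bound the terms of (5) in turn.

1. The function $b_i$ is affine in $t$. By (4), $[b_i]\le3\lambda^{-4}\rho$.

2. The matrix $A_i$ is affine in $t$. On the complex disc $|t-t_0|\le2\tau$ it changes by at most $4L\zeta\le\lambda^{-3}$. Lemma 2(c) and Cauchy's estimates give $[\chi(A_i)]\le C\lambda^4\zeta$. By Lemma 2(a) and (7),
$$[\chi(A_i)U_i]\le o(1)\rho+C\lambda^4\zeta\big(\|U_i(t_0)\|+\rho\big)=o(\rho).$$

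3. With the weights held at $\theta(t_0)$,
$$[R_i(U_i;\theta(t_0))]\le C\|U_i(t_0)\|\rho+\sum_{m=2}^pL^m\kappa^{m-1}\rho^m=o(\rho).$$

4. We have $R_i(u;\theta(t))=R_i(u;\theta(t_0))-(t-t_0)R_i^J(u)$, where $R_i^J$ is the corresponding remainder of $\frac1n\sum_{j\in J}v_j$. It obeys the bounds used for $R_i$, multiplied by $2|J|/n$. Thus
$$[(t-t_0)R_i^J(U_i)]\le C\zeta\big(\|U_i(t_0)\|+\rho\big)=o(\rho).$$

These estimates are uniform in $i,p,J$ and $t_0$. By (5) and Lemma 1, $[U_k]\le W\cdot o(\rho)\le\rho$, which proves the claim. In particular, for all $t_0\in[0,1]$,
$$\|U_k^{(p)}(t_0)\|/p!\le\rho\,\tau^{-p}\le\varepsilon_p .$$

**The polynomial.** Take the Taylor polynomial of degree $p-1$ of $U_k(\theta,\gamma)$ at $(\mathbf 1,0)$, evaluated at the increment $(-\mathbf 1_J,\gamma^J)$. The increment is linear in $\mathbf 1_J$, so this is a polynomial $P_k(\mathbf 1_J)$ of degree less than $p$. Taylor's theorem in $t$ bounds its error by $\varepsilon_p$. ∎

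### A.5 Proof of Theorem 1

Let $x=n/\log^{17}n$, and let $p$ attain the minimum in (3). Since $N_2<\infty$, we have $p\ge2$ for large $n$. Since $p!/x^p\le\delta(x)\le1$, we have $p\le ex\le n/\lambda^{16}$. Lemma 4 therefore applies.

Write $\tilde u_k=U_k(\mathbf 1,0)$. Let $w_k$ be the unit vector along $\Pi_k\tilde u_k$, or zero if that vector vanishes. It depends only on $\mathcal D$.

**Runs with deletions are almost orthogonal to $w_k$.** Let $J(t)$ be a uniformly random subset of $J_0$ of size $t$. Marginally, it is a uniform subset of $[n]$ of that size, independent of $\mathcal D$. Put $t_i=(p+i)\lambda^7$ for $0\le i\le p$.

For $\gamma\in\Gamma$, let $\psi_{k,J,\gamma}$ equal $U_k(\mathbf 1-\mathbf 1_J,\gamma)$ when that vector has norm at most $1$, and zero otherwise. It does not depend on the samples in $J$. Define
$$Z=\sum_{k\le n^2}\sum_{i=0}^p\sum_{\gamma\in\Gamma}\mathbb E\big[\,|\langle w_k,\psi_{k,J(t_i),\gamma}\rangle|\ \big|\ \mathcal D,J_0\big].$$
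By Lemma 3,
$$\mathbb EZ\le2(n^2+1)(p+1)n^{4p}e^{-p\lambda^2/4}\le n^{-p-1}.$$
So, with probability at least $1-3/n$, the conclusions of Lemma 4 hold and $Z\le n^{-p}\le\varepsilon_p$. Fix such a pair $(\mathcal D,J_0)$.

**Extrapolation to no deletions.** Let
$$G_k(t)=\mathbb E_{J(t)}\langle w_k,P_k(\mathbf 1_{J(t)})\rangle.$$
A product of $m$ distinct indicators from $J_0$ has mean $\binom tm/\binom{|J_0|}m$. Hence $G_k$ is a polynomial in $t$ of degree less than $p$. Moreover,
$$G_k(0)=\|\Pi_k\tilde u_k\|,\qquad |G_k(t_i)|\le Z+\varepsilon_p\le2\varepsilon_p .$$
The Lagrange weights for evaluation at $0$ from $t_0,\dots,t_p$ have absolute sum at most
$$\sum_{i=0}^p\frac{(2p)^p}{i!\,(p-i)!}=\frac{(4p)^p}{p!}\le11^p .$$
Therefore $\|\Pi_k\tilde u_k\|\le2\cdot11^p\varepsilon_p$ for all $k\le n^2$.

**Return to gradient descent.** By Lemma 2(b) and $e^{-n}\le n^{-p}\le\varepsilon_p$,
$$\big\|\big(A_k(\mathbf 1)-\chi(A_k(\mathbf 1))\big)\tilde u_k\big\|\le5L\,11^p\varepsilon_p\le\ell\,\delta(x).$$
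The last step uses $p^{p/2}\le e^{p/2}\sqrt{p!}$ and $\lambda^{13}x/n=o(1)$.

Thus $\bar z_k+\tilde u_k$ satisfies the empirical recursion (1) with an error of at most $\eta\ell\,\delta(x)$ per step. The Jacobian of that recursion has eigenvalues in $[0,1+\eta\ell]$. Summing the amplified errors gives
$$\|z_k-\bar z_k-\tilde u_k\|\le(1+\eta\ell)^k\delta(x).$$
Together with $\|\tilde u_k\|\le C\sqrt{\lambda/n}$, this proves the first bound. The second follows from Lemma 1 and $F(z)-F_{\min}\le\frac L2\|z-z^*\|^2$. ∎

### A.6 Proof of Theorem 2

The notation introduced here is local to this proof. For (a), set $\nu=n$ and $\epsilon=\delta(n\log n)$. For (b), set $\nu=1$ and $\epsilon=n^{-2}$. In both cases $n\epsilon\le1/\log n$.

**The instance.** Choose $\beta\in(0,1/4)$ with $(1-\beta)^2(\mu+\ell)-\mu>\ell'$. Put $\Lambda=(1-\beta)(\mu+\ell)$, and choose $\alpha\in(0,\pi/2)$ with $\cos^2\alpha=\beta/4$.

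A sample $\xi=(a,\sigma)$ is uniform on $[n^3]\times\{\pm1\}$. The parameter is $z=(\omega,x,y)$, with $\omega\in\mathbb R$ and $x\in\mathbb R^{n^3}$. The vector $y$ has one coordinate for each $T\subseteq[n^3]$ with $(1-\beta)n\le|T|\le n$. Let $E_a$ project onto the coordinates with $a\in T$. Define
$$\varphi_T(x)=\prod_{a\in T}\sin x_a\prod_{a\notin T}\cos x_a,\qquad G_a(x,y)=e^{-\|y\|^2}\langle\varphi(x),E_ay\rangle,$$
$$h(z;\xi)=\mu\alpha\sigma x_a+\Lambda\sqrt{1+\|E_ay\|^2}+\frac\epsilon\nu G_a(\nu x,\nu y),$$
$$f(z;\xi)=\tfrac\mu2\|z\|^2-h(z;\xi)+\mathbb E_{\xi'}h(z;\xi').$$
Then $F(z)=\frac\mu2\|z\|^2$. We start at $z_0=(1,0,0)$. The first term of $h$ records the sample in $x$. The third decodes it into a small component of $y$, and the second amplifies that component.

**Regularity.** A symmetric real multilinear form on Euclidean space attains its norm on the diagonal (Banach's theorem). It therefore suffices to bound derivatives along real unit directions. Restrict each function to such a line and let the line parameter $t$ be complex.

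Since $|\sin u|^2+|\cos u|^2=\cosh(2\operatorname{Im}u)\le e^{2(\operatorname{Im}u)^2}$, we have $\|\varphi\|\le e^{|t|^2}$ on the line. The extension of $e^{-\|y\|^2}y$ has norm at most $(1+|t|)e^{|t|^2}$. Hence $|G_a|\le2e^{3|t|^2}$.

Cauchy's estimate at radius $\sqrt m$ gives $\|\nabla^mG_a\|\le C_0^m\sqrt{m!}$ for $m\ge1$. The derivative of order $p+1$ of the third term of $h$ is therefore at most
$$C_1^{p+1}\epsilon\,\nu^p\sqrt{p!}\,,$$
where $C_0,C_1$ are absolute constants. In case (a), (3) bounds this by $C_1^{p+1}p!N_p/\log^pn$. In case (b), it is at most $C_1^{p+1}p!/n^2$. In both cases, the gradient of this term is $O(\epsilon)$ and its Hessian is $o(1)$.

The function $q(y)=\sqrt{1+\|E_ay\|^2}$ has gradient norm at most $1$ and Hessian between $0$ and $I$. On a line through $y$, it is holomorphic and bounded by $2q(y)$ for $|t|\le q(y)/3$. Hence $\|\nabla^mq\|\le2\cdot3^mm!$ for $m\ge1$.

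The required derivative and noise bounds follow for $L_0$ a sufficiently large multiple of $1+\mu+\ell$. Also $\nabla^2f\succeq(\mu-\Lambda-o(1))I\succeq-\ell I$.

**Recording the sample.** With probability at least $1-1/n$, the sampled indices are distinct. Call their set $S$.

For an index $a$, consider the reflection that negates $x_a$ and every $y_T$ with $a\in T$. It preserves the last two terms of $h(\cdot;\xi)$ for every $\xi$. Using these reflections for $a\in S$, we may assume that all sampled signs are $+1$. For $a\notin S$, they preserve both the empirical risk and $z_0$. So, throughout the run, $x_a=0$ for $a\notin S$ and $y_T=0$ for $T\not\subseteq S$.

We have $\omega_k=(1-\eta\mu)^k$. For $a\in S$,
$$x_{k+1,a}=(1-\eta\mu)x_{k,a}+\eta\big(\mu\alpha/n+O(\epsilon)\big).$$
Thus, uniformly in $k$ and $a\in S$,
$$x_{k,a}=(1-\omega_k)(\alpha+o(1))/n.\tag{8}$$
In particular, $\varphi_T(\nu x_k)\ge0$ for all $T$, and $\|x_k\|\ge c/\sqrt n$ for $k\ge1$.

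**Amplification.** Let $\pi_0=1/n-1/n^3$. Using $|G_a|\le1$ at real points, we obtain for $T\subseteq S$
$$y_{k+1,T}=\Big(1-\eta\mu+\eta\Lambda\sum_{a\in T}\frac{\pi_0}{\sqrt{1+\|E_ay_k\|^2}}+O(\eta\epsilon\nu)\Big)y_{k,T}+\eta\epsilon\pi_0|T|\,e^{-\nu^2\|y_k\|^2}\varphi_T(\nu x_k).\tag{9}$$
Both terms are nonnegative by induction. Since $|T|\ge(1-\beta)n$, it follows that $\|y_{k+1}\|\ge g(\|y_k\|)$, where
$$g(t)=\big(1-\eta(\mu+o(1))\big)t+\frac{\eta\Lambda(1-\beta)(1-n^{-2})\,t}{\sqrt{1+t^2}} .$$
The function $g$ is increasing. By the choice of $\beta$, there is $c_0>0$ with $g(t)\ge(1+\eta\ell')t$ on $[0,c_0]$. Therefore
$$\|y_{k+1}\|\ge(1+\eta\ell')\min\{\|y_k\|,c_0\}.\tag{10}$$

**The initial component.** Choose a constant $k_1$ with $\cos^2((1-\omega_{k_1})\alpha)\le\beta/3$. By (9), $\|y_{k_1}\|\le C\epsilon$, so $e^{-\nu^2\|y_{k_1}\|^2}=1-o(1)$.

In case (a), $\varphi_T(nx_{k_1})^2$ is the probability of obtaining $T$ when each $a\in S$ is omitted independently with probability $\cos^2(nx_{k_1,a})$. By (8), each omission probability is at most $\beta/2$. By Markov's inequality, at least $(1-\beta)n$ elements remain with probability at least $1/2$. Hence $\|\varphi(nx_{k_1})\|^2\ge1/2$, and (9) gives $\|y_{k_1+1}\|\ge\eta\epsilon/4$.

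In case (b), (8) gives $\varphi_S(x_{k_1})\ge(c/n)^n$, so $\|y_{k_1+1}\|\ge n^{-2n}$.

Iterating (10) gives the third term of the claimed bound for $k>k_1$. The blocks $\omega_k$ and $x_k$ give the first two terms. For $k\le k_1$, the block $\omega_k$ alone gives a constant lower bound.

For a fixed schedule $0<\eta_k\le1/(2L)$ with $\sum_k\eta_k=\infty$, equations (8)–(10) hold with $\eta_k$ in place of $\eta$ and $\omega_k=\prod_{i<k}(1-\eta_i\mu)\to0$. They give $\liminf_k\|y_k\|\ge c_0$, as stated in Section 4. ∎

### A.7 Proofs of Corollaries 1 and 2

Smoothness and Lemma 1 give
$$F(z_k)-F(\bar z_k)\le C\|z_k-\bar z_k\|+L\|z_k-\bar z_k\|^2.$$
By Theorem 1, this is $o(1/\log n)$ while $(1+\eta\ell)^k\delta(n/\log^{17}n)\le\log^{-2}n$. All such $k$ are at most $n^2$, because $\delta(x)\ge\min_pp!/x^p\ge e^{-x}$.

Conversely, once $(1+\eta\ell')^k\delta(n\log n)\ge1$, Theorem 2 gives $F(z_k)-F_{\min}\ge c$, while $F(\bar z_k)-F_{\min}=o(1)$. Hence
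$$\frac{\log\big(1/\delta(n/\log^{17}n)\big)-2\log\log n}{\log(1+\eta\ell)}\le K^*(n)\le\left\lceil\frac{\log\big(1/\delta(n\log n)\big)}{\log(1+\eta\ell')}\right\rceil .$$
Substituting the two formulas for $\delta$ and letting $\ell'\uparrow\ell$ proves Corollary 1 for $C^r$ gradients and for $s\ge3/2$. For $1\le s<3/2$, inclusion in the class of order $3/2$ gives $K^*(n)=\tilde\Omega(n)$, and Theorem 2(b) gives $K^*(n)=O(n\log n)$.

For Corollary 2, Theorem 1 bounds the excess risk by
$$\tilde O\big(e^{-2\bar\mu k}+n^{-1}+e^{2\bar\ell k}n^{-2r}\big).$$
The stated choice of $k$ balances the first and last terms. In Theorem 2, the first term decreases in $k$ and the last is nondecreasing. Their sum is therefore always $\tilde\Omega(n^{-2r\bar\mu/(\bar\mu+\bar\ell')})$, where $\bar\ell'=\log(1+\eta\ell')$. Including the term $1/n$ and taking $\ell'$ close to $\ell$ completes the proof. ∎
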